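# Tight Domain Adaptation Bounds for Multiclass Learners with Binary Domain Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation bounds for multiclass learners use the multiclass $\mathcal H\Delta\mathcal H$-divergence. Adversarial algorithms such as DANN minimize something else: the advantage of a binary network trained to tell the domains apart. We determine what this second quantity guarantees. Suppose a $C$-class linear head is perfect on both domains and no discriminator of width $s$ has advantage above a small $\varepsilon$. In feature dimension at least $C$, the minimax target error is then $\max\{\varepsilon,e^{-s}\}^{\Theta(s/C)}$, up to a constant factor. So width of order $\sqrt C$ is needed to guarantee small error at all, and width of order $C$ to do so with polynomially many samples. The upper bound uses one hidden layer and gives a PAC-Bayesian adaptation bound for every bounded metric loss on the labels. The lower bound allows any depth, and it holds for flat heads when $\varepsilon\ge e^{-s}$. Finally, showing the predicted label to the discriminator improves the guarantee to $O(C^2\varepsilon/s)$.

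## 1 Introduction

Invariant feature learning trains a representation on which a binary discriminator cannot separate source from target (Ganin and Lempitsky, 2015). The usual justification assumes that the discriminator can express the disagreement region of any two classifiers. For a linear head with two classes, a few neurons suffice. With $C$ classes, the region is built from about $C^2$ halfspaces, and the assumption becomes substantial. Sicilia et al. (2022) work instead with the true multiclass divergence and give PAC-Bayesian adaptation bounds for it. Their experiments suggest that DANN lowers this divergence less than expected and may need a great deal of unlabeled data. This leaves a basic question: *how much of the multiclass divergence, and of the target error, does a binary discriminator control?*

In this paper, we answer the question for linear heads, up to absolute constants in the exponent (Thm. 2). The exponent is the ratio of discriminator width to number of classes. On the positive side, a one-hidden-layer discriminator controls the joint law of the predictions of any two heads, even when it is far too small to express their disagreement (Thm. 3). One binary classification problem therefore serves every bounded metric loss on the labels (Cor. 1). On the negative side, no depth, activation function or adaptation algorithm improves the order of the exponent (Thms. 4 and 5). The main tool is an inequality for low-dimensional marginals of complex product measures (Lemma 3). Lastly, we show that a model-dependent discriminator can be exponentially more sensitive than a model-independent one of the same width (Thm. 6).

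## 2 Background

### 2.1 Notation and Assumptions

Features lie in $\mathbb R^d$, which may be the output space of any representation, and labels lie in $[C]$. The class $\mathcal H$ consists of the *heads* $h(x)=\arg\max_\ell f_\ell(x)$ with affine scores $f_\ell$. Ties go to the least label. We write $\mathbb S,\mathbb T$ for the source and target distributions, $\mathbb S_X,\mathbb T_X$ for their feature marginals, and $\mathbf R$ for 01-risk. Samples $S,T$ are identified with their empirical distributions, and $T$ consists of $m$ i.i.d. draws. The risk of a Gibbs predictor $\mathbb Q$ is the mean risk of $H\sim\mathbb Q$. The adaptability is $\lambda=\inf_{h\in\mathcal H}\mathbf R_{\mathbb S}(h)+\mathbf R_{\mathbb T}(h)$.

For a class $\mathcal D$ of binary functions and $X_i\sim\mathbb D_i$, let
$$\mathbf d_{\mathcal D}(\mathbb D_1,\mathbb D_2)=\sup_{g\in\mathcal D}\big|\mathbf E\,g(X_1)-\mathbf E\,g(X_2)\big|.$$
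The class $\mathcal H\Delta\mathcal H$ consists of the functions $1[h\ne h']$ with $h,h'\in\mathcal H$. We use two classes of discriminators:
$$\mathcal N_s=\Big\{x\mapsto1\Big[\sum_{i=1}^sa_i(w_i\cdot x+b_i)_+>a_0\Big]\Big\},\qquad \mathcal M_s=\big\{x\mapsto1[Ax\in B]:A\in\mathbb R^{s\times d},\ B\text{ Borel}\big\}.$$
The first consists of ReLU networks with one hidden layer. The second gives the largest total variation distance between $s$-dimensional marginals. We say $\mathcal D$ has *width* $s$ if $\mathcal N_s\subseteq\mathcal D\subseteq\mathcal M_s$. Fully connected ReLU networks of any depth with $s$ units in the first hidden layer form such a class.

### 2.2 Some Existing Adaptation Bounds

Ben-David et al. (2010) bound the target risk of a binary learner by its source risk, the adaptability and the $\mathcal H\Delta\mathcal H$-divergence. The following is a multiclass, PAC-Bayesian version.

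**Theorem 1** (Sicilia et al., 2022). *For any prior $\mathbb P$ and $\delta>0$, with probability at least $1-\delta$, every $\mathbb Q$ over $\mathcal H$ satisfies*
$$\mathbf R_{\mathbb T}(\mathbb Q)\le\tilde\lambda+\mathbf R_S(\mathbb Q)+\mathbf d_{\mathcal H\Delta\mathcal H}(S_X,T_X)+\Gamma(\mathbb Q),$$
*where $\tilde\lambda=\min_h\mathbf R_S(h)+\mathbf R_T(h)$ and $\Gamma(\mathbb Q)=\sqrt{(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\sqrt{4m}-\ln\delta)/(2m)}$.*

Two limitations motivate our results.

**A Different Divergence.** DANN minimizes a surrogate for $\mathbf d_{\mathcal D}$, where $\mathcal D$ is its discriminator class. Ganin and Lempitsky (2015) connect this to the theory by assuming $\mathcal H\Delta\mathcal H\subseteq\mathcal D$. Without that inclusion, Thm. 1 says nothing about their objective.

**A Single Loss.** Thm. 1 and the accompanying algorithms concern 01-loss. Sicilia et al. leave general bounded losses open and anticipate a separate divergence computation for each.

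### 2.3 Other Related Works

Zhang et al. (2019) and Rosenfeld and Garg (2023) avoid the mismatch by using a full multiclass critic. Long et al. (2018) condition a binary discriminator on the classifier's predictions. Bai et al. (2019) match discriminators to parametric families of distributions, whereas our distributions are arbitrary. Bun et al. (2026) study the sample complexity of testing in $\mathbf d_{\mathcal D}$.

Our question is also a stability question for the Cramér–Wold theorem. Zaitsev (1994) showed that close one-dimensional marginals need not give close distribution functions. Bobkov and Götze (2024) give bounds for the Kantorovich distance, with exponents depending on the dimension.

The closest quantitative results concern bits. For the AND of $k$ bits and tests that read $s$ *coordinates*, the rate $e^{-\Theta(s^2/k)}$ is known (Kahn et al., 1996; Buhrman et al., 1999). So is the trade-off between $s$ and statistical distance (Bogdanov and Williamson, 2017; Bogdanov et al., 2019; Huang and Viola, 2022). Our Lemma 2 is a variant of these constructions. Our upper bound adapts the three-lines argument of Polyanskiy et al. (2017) for population recovery, which builds on Moitra and Saks (2013).

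Two further steps are needed here. A neural discriminator reads arbitrary linear combinations of the features, and on bits a single such combination computes AND. The lower bound must defeat all of these tests while keeping the heads flat. The upper bound must handle $C^2$ regions at once without a factor of $C$ in front.

## 3 Proposed Bounds

We first state the main result, then its upper and lower halves, and then a remedy. All proofs are in Appendix A.

### 3.1 The Minimax Error of Adversarial Alignment

**Definition 1.** A pair $(\mathbb S,\mathbb T)$ is *$\varepsilon$-aligned* for $\mathcal D$ if $\mathbf d_{\mathcal D}(\mathbb S_X,\mathbb T_X)\le\varepsilon$ and some head has zero risk on both domains. Let
$$\mathcal E_{\mathcal D}(\varepsilon)=\inf_{\mathcal A}\ \sup_{(\mathbb S,\mathbb T)\ \varepsilon\text{-aligned}}\mathbf R_{\mathbb T}\big(\mathcal A(\mathbb S,\mathbb T_X)\big).$$
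The algorithm $\mathcal A$ knows $\mathbb S$ and $\mathbb T_X$ exactly and may output any randomized classifier.

**Theorem 2.** *There are absolute constants $c,K>0$ with the following property. Let $d\ge C$, let $1\le s\le C-3$, and let $\mathcal D$ have width $s$. For $0<\varepsilon\le s^{-3}$ and $\alpha=\max\{\varepsilon,e^{-s}\}$,*
$$c\,\alpha^{Ks/C}\ \le\ \mathcal E_{\mathcal D}(\varepsilon)\ \le\ 64\,\alpha^{s/(256C)}.$$
*Every head with zero source risk meets the upper bound. The lower bound holds for all $\varepsilon\in(0,1]$, even without label shift.*

**Three Regimes.** If $s=O(\sqrt C)$, an arbitrarily small positive advantage is compatible with constant target error. If $\sqrt C\ll s\ll C$, the error decays as $\varepsilon^{\Theta(s/C)}$ until it reaches the floor $e^{-\Theta(s^2/C)}$. If $s$ is of order $C$, it is polynomial in $\varepsilon$ down to an exponentially small floor.

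**Sample Complexity.** Fix $\eta<c$ and put $\varepsilon=(\eta/c)^{C/(Ks)}$. The proof gives marginals that force error $\eta$ although $\mathbf d_{\mathcal M_s}\le\varepsilon$. The outputs of a width-$s$ network on $m$ fresh source points and on $m$ fresh target points then have laws within $m\varepsilon$ in total variation. However the discriminator was trained, a held-out evaluation needs order $(c/\eta)^{C/(Ks)}$ points to notice the shift.

Conversely, let $64e^{-s^2/(256C)}\le\eta\le1$. To guarantee error $\eta$, it suffices to verify $\mathbf d_{\mathcal N_s}\le\min\{s^{-3},(\eta/64)^{256C/s}\}$. Standard VC bounds resolve this scale with $\mathrm{poly}(d,s)\,(64/\eta)^{512C/s}$ unlabeled points. The exponent of $1/\eta$ is thus of order $C/s$.

### 3.2 A PAC-Bayesian Bound from a Binary Discriminator

Define
$$\Omega_s(\varepsilon)=32\big(s^2\varepsilon+e^{-s/4}\big)^{s/(64C)}.$$

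**Theorem 3.** *Let $1\le s\le16C$ and let $X_i\sim\mathbb D_i$ be arbitrary, in any dimension. For all $h,h'\in\mathcal H$ and all $L:[C]^2\to[0,1]$,*
$$\big|\mathbf E\,L(h(X_1),h'(X_1))-\mathbf E\,L(h(X_2),h'(X_2))\big|\le\Omega_s\big(\mathbf d_{\mathcal N_s}(\mathbb D_1,\mathbb D_2)\big).$$
*In particular, $\mathbf d_{\mathcal H\Delta\mathcal H}\le\Omega_s(\mathbf d_{\mathcal N_s})$.*

The inequality also applies to samples. Consider networks $h\circ\phi$ with any feature extractor $\phi$ and a head $h\in\mathcal H$. Let $\mathbf R^L$ denote risk under the loss $L$, and set
$$\tilde\lambda_\phi=\min_{h\in\mathcal H}\mathbf R^L_S(h\circ\phi)+\mathbf R^L_T(h\circ\phi),\qquad\varepsilon_\phi=\mathbf d_{\mathcal N_s}\big(\phi(S_X),\phi(T_X)\big).$$

**Corollary 1.** *Let $L:[C]^2\to[0,1]$ be symmetric and satisfy the triangle inequality. Let $1\le s\le16C$ and $m\ge8$, and let the prior be independent of $T$. With probability at least $1-\delta$, every $\mathbb Q$ over networks satisfies*
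$$\mathbf R^L_{\mathbb T}(\mathbb Q)\le\mathbf R^L_S(\mathbb Q)+\mathbf E_{h\circ\phi\sim\mathbb Q}\big[\tilde\lambda_\phi+\Omega_s(\varepsilon_\phi)\big]+\Gamma(\mathbb Q).$$

**Comparison to Thm. 1.** The divergence $\varepsilon_\phi$ is the one a DANN discriminator approximates, and no inclusion between classes is assumed. It also does not depend on $L$. For linear heads, one domain classifier thus bounds the discrepancy of Mansour et al. (2009) for all these losses.

### 3.3 Lower Bounds With and Without Flat-Minima

**Definition 2.** A tuple $(\mathbb S_X,\mathbb T_X,h_+,h_-)$ with $h_\pm\in\mathcal H$ is *$\eta$-ambiguous* if:

- the heads agree $\mathbb S_X$-almost surely;
- they disagree with $\mathbb T_X$-probability at least $\eta$;
- each head has the same label distribution under $\mathbb S_X$ as under $\mathbb T_X$.

Whichever head labels the data, an algorithm receives the same input. Its target error is therefore at least $\eta/2$ for one of them.

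**Theorem 4.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $d\ge C$, and let $s,t\ge1$ be integers with $s+t\le c_0C$. There is an $\eta$-ambiguous tuple with*
$$\mathbf d_{\mathcal M_s}(\mathbb S_X,\mathbb T_X)\le e^{-t},\qquad\eta=\tfrac1{128}\exp\big(-K_0\,t(s+t)/C\big).$$
*Moreover, for every $\rho\in(0,1)$, each of $h_\pm$ is the mean of an isotropic Gaussian Gibbs predictor that disagrees with it with probability at most $\rho$ on each domain. This predictor has KL-divergence at most $C^{K_0}/\rho^2$ from the centered Gaussian with the same variance.*

These predictors are $\rho$-flat on both domains in the sense of Sicilia et al. (2022): their Gibbs risk is within $\rho$ of the risk of their mean. So the obstruction remains even when flatness transfers and the KL-divergence is polynomial.

For $s=1$ and $t=\lceil\sqrt C\rceil$ with $C$ large, the error is constant although every linear discriminator has advantage at most $e^{-\sqrt C}$. By Bochner's theorem, the maximum mean discrepancy is then at most $2e^{-\sqrt C}$ for every continuous translation-invariant kernel bounded by one.

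Without the flatness requirement, the advantage can be made arbitrarily small.

**Theorem 5.** *Let $d\ge C$, $1\le s\le C-3$ and $\varepsilon>0$. There is an $\eta$-ambiguous tuple with $\mathbf d_{\mathcal M_s}(\mathbb S_X,\mathbb T_X)\le\varepsilon$ and $\eta=\frac1{128}e^{-512s^2/C}$.*

### 3.4 Efficiency Through Model-Dependence

Given a head $h$, append the one-hot encoding of $h(x)$ to $x$. Let $\varepsilon_h$ be the $\mathcal N_s$-divergence between the resulting source and target distributions on $\mathbb R^{d+C}$.

**Theorem 6.** *For all $s\ge1$, all $\mathbb S,\mathbb T$ and all $h\in\mathcal H$,*
$$\mathbf R_{\mathbb T}(h)\le\Big\lceil\frac{C-1}s\Big\rceil\big(\mathbf R_{\mathbb S}(h)+\lambda+C\varepsilon_h\big).$$

**Comparison to Thm. 2.** The ratio $C/s$ is now a multiplicative factor rather than an exponent. Take the example after Thm. 4, with $h=h_+$ and labels given by $h_-$. Some linear discriminator that sees the predicted label has advantage at least a constant times $C^{-2}$. Every linear discriminator that does not see it has advantage at most $e^{-\sqrt C}$. This exponential separation supports both conditional discriminators and the model-dependent divergences advocated by Sicilia et al.

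## 4 Conclusion

We determined how the guarantee of adversarial alignment depends on the discriminator's width and the number of classes. The results are worst-case and the constants are large, so we do not claim that they explain any particular experiment. Two directions remain open.

**Low-Dimensional Features.** The upper bounds hold in every dimension, but the lower bounds assume $d\ge C$. When $d<s<C$, the first layer loses no information, and a different argument is needed.

**Exact Constants.** The constant multiplying $s/C$ in the exponent is unknown, and it may depend on the discriminator's depth.

## A Proofs

### A.1 Theorem 3

*Proof.* Write $\Delta[g]=\mathbf E\,g(X_1)-\mathbf E\,g(X_2)$ and $\varepsilon=\mathbf d_{\mathcal N_s}(\mathbb D_1,\mathbb D_2)$. Say that label $\ell$ *beats* $y$ at $x$ if $f_\ell(x)>f_y(x)$, or if the scores are equal and $\ell<y$. This is a strict total order. Let $j_y(x)$ and $j'_y(x)$ count the labels that beat $y$ under $h$ and $h'$. For each $x$, both $y\mapsto j_y(x)$ and $y\mapsto j'_y(x)$ are bijections onto $\{0,\dots,C-1\}$. Define the polynomial
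$$G(z)=\sum_{y,y'}L(y,y')\,\Delta\big[z^{\,j_y+j'_{y'}}\big].$$
The quantity to be bounded is $|G(0)|$.

Put $p=s/(16C)\le1$ and $\tilde G(w)=w^{-4}G(1-1/w)$. This function is bounded and holomorphic on the strip $3/4\le\operatorname{Re}w\le1/p$, and $\tilde G(1)=G(0)$. Since $1-|1-1/w|^2=(2\operatorname{Re}w-1)/|w|^2$,
$$\frac1{1-|1-1/w|}\le\frac{2|w|^2}{2\operatorname{Re}w-1}\qquad\text{for }\operatorname{Re}w>\tfrac12.\tag{1}$$

*The left edge.* Let $\operatorname{Re}w=3/4$ and $z=1-1/w$. The bijections and (1) give $|G(z)|\le2(1-|z|)^{-2}\le32|w|^4$. Hence $|\tilde G(w)|\le32$.

*The right edge.* Let $\operatorname{Re}w=1/p$ and $z=1-1/w$. Put $v=pw$ and $\omega=1-1/v$. Then $\operatorname{Re}v=1$, $|\omega|<1$ and $z=1-p+p\omega$.

Fix $y,y'$. The number $j_y+j'_{y'}$ counts how many of $2C-2$ affine inequalities hold. Form a set $J$ by keeping each inequality independently with probability $p$, and let $N_J(x)$ count the kept inequalities that hold at $x$. Then
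$$\mathbf E_J\,\omega^{N_J(x)}=z^{\,j_y(x)+j'_{y'}(x)}.$$

As $a\to\infty$, we have $(au)_+-(au-1)_+\to1[u>0]$ and $(au+1)_+-(au)_+\to1[u\ge0]$. Suppose $|J|\le s/2$. Summing these ramps and thresholding at $i-\frac12$ exhibits $1[N_J\ge i]$ as a pointwise limit of members of $\mathcal N_s$. By dominated convergence, $|\Delta[1[N_J\ge i]]|\le\varepsilon$. Since $\omega^N=1+\sum_{i\ge1}(\omega^i-\omega^{i-1})1[N\ge i]$, (1) yields
$$\big|\Delta[\omega^{N_J}]\big|\le\frac{|1-\omega|}{1-|\omega|}\,\varepsilon\le2|v|\varepsilon.$$
For larger $J$ we use the trivial bound $2$. By Markov's inequality,
$$\Pr(|J|>s/2)\le2^{-s}\,\mathbf E\,4^{|J|}\le2^{-s}e^{3s/8}\le e^{-0.3s}.$$
Sum over $y,y'$, and use $|v|\ge1$ and $C^2p^4\le s^2/256$:
$$|\tilde G(w)|\le2C^2p^4\big(\varepsilon+e^{-0.3s}\big)\le32\kappa,\qquad\text{where }\kappa=s^2\varepsilon+e^{-s/4}.$$
The last step uses $s^2e^{-0.05s}\le217$.

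*Interpolation.* Hadamard's three-lines theorem gives $|G(0)|\le32\kappa^\vartheta$, where
$$\vartheta=\frac{1/4}{1/p-3/4}\ge\frac s{64C}.$$
This proves the claim if $\kappa\le1$. If $\kappa>1$, the claim follows from $|G(0)|\le1$. ∎

### A.2 Corollary 1

*Proof.* Fix $h\circ\phi$, and let $h^*$ attain $\tilde\lambda_\phi$. Apply the triangle inequality on $T$, then Thm. 3 to the two empirical feature distributions, then the triangle inequality on $S$:
$$\begin{aligned}\mathbf R^L_T(h\circ\phi)&\le\mathbf R^L_T(h^*\circ\phi)+\mathbf E_S\,L(h\circ\phi,h^*\circ\phi)+\Omega_s(\varepsilon_\phi)\\&\le\mathbf R^L_S(h\circ\phi)+\tilde\lambda_\phi+\Omega_s(\varepsilon_\phi).\end{aligned}$$
Average over $\mathbb Q$. For $[0,1]$-valued losses and $m\ge8$, Maurer (2004) shows that with probability at least $1-\delta$, every $\mathbb Q$ satisfies $\mathrm{kl}(\mathbf R^L_T(\mathbb Q)\,\|\,\mathbf R^L_{\mathbb T}(\mathbb Q))\le2\Gamma(\mathbb Q)^2$, where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality finishes the proof. ∎

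### A.3 Theorem 4

#### A.3.1 Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and let $\|\cdot\|$ be the norm of $L^2(\gamma;\mathbb C)$. Given a law $\Pi$ on $\{0,1\}^k$ and laws $\mu_0,\mu_1$ on $\mathbb R$, draw $b\sim\Pi$ and then draw $Z_i\sim\mu_{b_i}$ independently. We write $\Pi[\mu_0,\mu_1]$ for the law of $Z$.

#### A.3.2 Lemmas

Lemma 1 turns a pair of distributions into an adaptation problem. Lemma 2 constructs a pair on bits. Lemma 3 lets us move that pair to $\mathbb R^k$.

**Lemma 1.** *Let $P,P'$ be laws on $\mathbb R^k$ with $k+2\le d$. Let $q$ be the maximum of affine functions $q_1,\dots,q_n$, where $1\le n\le C-2$. Suppose $|q|\ge2$ almost surely under both laws, $P(q<0)=0$, and $P'(q<0)\ge\eta$. Then there is an $(\eta/2)$-ambiguous tuple with $\mathbf d_{\mathcal M_s}(\mathbb S_X,\mathbb T_X)\le\mathbf d_{\mathcal M_s}(P,P')$.*

*Proof.* Use features $(z,u,v)\in\mathbb R^{k+2}$, padded with zeros. Let $\pi_1$ be uniform on $\{(\pm1,0)\}$ and $\pi_2$ uniform on $\{(0,\pm1)\}$. Set
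$$\mathbb S_X=\tfrac12P\otimes\pi_2+\tfrac12P'\otimes\pi_1,\qquad\mathbb T_X=\tfrac12P'\otimes\pi_2+\tfrac12P\otimes\pi_1.$$
Give $h_\pm$ the scores $q_1(z),\dots,q_n(z)$, then $u\pm v$ and $-(u\pm v)$, and the constant $-2$ for any remaining labels.

Where $q\ge2$, both heads choose the same label, determined by $z$. Where $q\le-2$, each chooses label $n+1$ or $n+2$, and they disagree exactly when $v\ne0$. The disagreement thus has source probability $0$ and target probability at least $\eta/2$. The law of $z$ is the same in both domains, and $u\pm v$ is a uniform sign given $z$. So there is no label shift.

Finally, $\mathbb S_X-\mathbb T_X=\frac12(P-P')\otimes(\pi_2-\pi_1)$. For fixed $(u,v)$, a member of $\mathcal M_s$ restricts to a member of $\mathcal M_s$ in $z$. This gives the divergence bound. ∎

The next proof uses the binomial Chebyshev expansion of a power, as in Newman and Rivlin (1976).

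**Lemma 2.** *Let $k,t\ge1$ be integers and let $\theta_0\in(0,1]$ satisfy $k\theta_0\ge16t$. There are laws $\Pi,\Pi'$ on $\{0,1\}^k$ and a signed measure $\nu$ on $[0,\theta_0]$ such that:*

1. *$|\nu|([0,\theta_0])\le2$, and $\nu$ annihilates all polynomials of degree at most $t$;*
2. *$\Pi'-\Pi=\int\mathrm{Ber}(\theta)^{\otimes k}\,d\nu(\theta)$;*
3. *$\Pi(\mathbf 0)=0$ and $\Pi'(\mathbf 0)\ge\frac1{64}\exp(-111t^2/(k\theta_0))$.*

*Proof.* Let $F_n$ be the Fejér kernel, with Fourier coefficients $(1-|j|/n)_+$, and let $D=2F_{2t}-F_t$. Then $\int|D|\,d\varphi/2\pi\le3$. The coefficients $\hat D(j)$ lie in $[0,1]$, equal $1$ for $|j|\le t$, and vanish for $|j|\ge2t$. Let $\nu$ be the image of $\frac12(\delta_0-D\,d\varphi/2\pi)$ under $\theta=\theta_0(1-\cos\varphi)/2$. A polynomial of degree at most $t$ in $\theta$ is a trigonometric polynomial of degree at most $t$ in $\varphi$, so property 1 holds.

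The signed measure in property 2 has total mass zero, and its positive and negative parts have mass at most one. Let $\Pi'$ and $\Pi$ be these parts, with the same missing mass added to each at the all-ones string. It remains to bound $\int(1-\theta)^k\,d\nu$ from below.

Let $W$ be a sum of $k$ independent steps, each equal to $\pm1$ with probability $\theta_0/4$ apiece and to $0$ otherwise. Then $(1-\theta)^k=\mathbf E\,e^{iW\varphi}$, so
$$\int(1-\theta)^k\,d\nu=\tfrac12\,\mathbf E\big[1-\hat D(W)\big]\ge\Pr(W\ge2t).$$
Let $B=\lceil32t^2/(k\theta_0)\rceil$. The hypothesis gives $B\le k\theta_0/4$. Form $B$ disjoint blocks of $\lfloor k/B\rfloor$ steps. Each block sum has variance $\sigma^2\ge k\theta_0/(4B)\ge1$ and fourth moment at most $3\sigma^4+\sigma^2\le4\sigma^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\sigma/\sqrt2$ with probability at least $1/32$. The leftover steps have a nonnegative sum with probability at least $1/2$. Since $B\sigma/\sqrt2\ge\sqrt{Bk\theta_0/8}\ge2t$, we obtain $\Pr(W\ge2t)\ge\frac12\,32^{-B}$. Property 3 follows from $32\ln32<111$. ∎

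The next bound does not depend on the number of factors. It uses the Brascamp–Lieb inequality as Ball (1989) did for sections of cubes, but in the Fock space of Bargmann (1961).

**Lemma 3.** *Let $g\in L^2(\gamma;\mathbb C)$ be orthogonal to $1$ and $x$, with $\|g\|\le1/4$. Let $Z\sim\gamma^{\otimes k}$ and $A\in\mathbb R^{s\times k}$. Then*
$$\mathbf E\,\Big|\mathbf E\Big[\prod_{i=1}^k\big(1+g(Z_i)\big)\,\Big|\,AZ\Big]\Big|^2\le\exp\big(80s\|g\|^2\big).$$

*Proof.* Assume $g\ne0$ and $A\neq0$. Only the row space of $A$ matters, so after reducing $s$ we may assume $AA^\top=I_s$. Write the inner conditional expectation as $f(Y)$, where $Y=AZ\sim\gamma^{\otimes s}$. Let $a_1,\dots,a_k$ be the columns of $A$, and put $\ell_i=|a_i|^2$. Then $\ell_i\le1$, $\sum_i\ell_i=s$ and $\sum_ia_ia_i^\top=I_s$.

*Step 1: pass to entire functions.* For $w\in\mathbb C^s$, let $\mathcal Bf(w)=\mathbf E[f(Y)e^{w\cdot Y-w\cdot w/2}]$, with bilinear dot products. This map sends the orthonormal Hermite polynomials to the normalized monomials. Those are orthonormal for the complex Gaussian $\xi$ with density $\pi^{-s}e^{-|w|^2}$. Hence $\mathbf E|f(Y)|^2=\mathbf E|\mathcal Bf(\xi)|^2$.

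Let $(c_j)_{j\ge2}$ be the Hermite coefficients of $g$, and put $r(w)=\sum_{j\ge2}c_jw^j/\sqrt{j!}$. We have $w\cdot Y=\sum_i(a_i\cdot w)Z_i$ and $w\cdot w=\sum_i(a_i\cdot w)^2$. By the tower property and independence,
$$\mathcal Bf(w)=\prod_i\big(1+r(a_i\cdot w)\big).$$

*Step 2: separate the factors.* The geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998) states the following. If linear maps $B_i$ and weights $\ell_i>0$ satisfy $B_iB_i^\top=I$ and $\sum_i\ell_iB_i^\top B_i=I$, then
$$\int\prod_i\psi_i(B_ix)^{\ell_i}\,dx\le\prod_i\Big(\int\psi_i\Big)^{\ell_i}$$
for all measurable $\psi_i\ge0$. Multiplying each $\psi_i$ by a Gaussian density gives the same inequality for Gaussian expectations.

Apply it on $\mathbb C^s=\mathbb R^{2s}$ with $B_iw=a_i\cdot w/\sqrt{\ell_i}$, omitting zero columns. With $\zeta$ a standard complex Gaussian scalar,
$$\mathbf E|f(Y)|^2\le\prod_iI(\ell_i)^{\ell_i},\qquad I(\ell)=\mathbf E\big|1+r(\sqrt\ell\,\zeta)\big|^{2/\ell}.$$
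It suffices to prove $I(\ell)\le1+80\|g\|^2$ for all $\ell\in(0,1]$.

*Step 3: bound one factor.* Write $r=ar_0$ with $a=4\|g\|\le1$, so that $\mathbf E|r_0(\zeta)|^2=1/16$. For $p\ge2$ and $u\in\mathbb C$, the second derivative of $b\mapsto|1+bu|^p$ at $b\ge0$ is at most $p(p-1)|u|^2(1+b|u|)^{p-2}$. Taylor's formula gives
$$|1+au|^p-1-pa\operatorname{Re}u\le a^2\int_0^1(1-b)\,p(p-1)|u|^2(1+b|u|)^{p-2}\,db\le a^2(1+|u|)^p.$$
Take $p=2/\ell$ and $u=r_0(\sqrt\ell\,\zeta)$, which has mean zero. Then
$$I(\ell)\le1+\frac{a^2}{\pi\ell}\int_{\mathbb C}\Phi(w)^{1/\ell}\,dw,\qquad\Phi(w)=\big(1+|r_0(w)|\big)^2e^{-|w|^2}.$$
With $x=|w|^2$, Cauchy–Schwarz gives $|r_0(w)|\le\frac14\sqrt{e^x-1-x}$. We split $\frac1{\pi\ell}\int\Phi^{1/\ell}$ into two regions.

- Where $x\le1$, we have $|r_0|\le x/4$ and so $\Phi\le e^{-x/2}$. This region contributes at most $2$.
- Where $x>1$, we have $\Phi\le(e^{-1/2}+\frac14)^2\le\frac34$. Minkowski's inequality gives $\frac1\pi\int\Phi\le\frac{25}{16}$. This region contributes at most $\frac{25}{16}\,\ell^{-1}(3/4)^{1/\ell-1}\le3$.

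Thus $I(\ell)\le1+5a^2=1+80\|g\|^2$. ∎

#### A.3.3 Proof

*Construction.* Put
$$k=\lfloor C/2\rfloor-1,\qquad\beta=\frac t{280(s+t)},\qquad\theta_0=\frac\beta8.$$
For small enough $c_0$ we have $k\ge C/4$ and $k\theta_0\ge16t$. Take $\Pi,\Pi',\nu$ from Lemma 2.

Choose $M_0<M_1<M_2$ with $\gamma(|z|>M_j)=(3-j)\beta$. Let $\mu_0$ be $\gamma$ conditioned on $|z|\le M_0$, and let $\mu_1$ be $\gamma$ conditioned on $M_1\le|z|\le M_2$. Set $P=\Pi[\mu_0,\mu_1]$ and $P'=\Pi'[\mu_0,\mu_1]$.

*Divergence.* For complex $\theta$, write $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1=(1+g_\theta)\gamma$. The function $g_\theta$ is even and has mean zero. For $|\theta|\le\beta$,
$$\|g_\theta\|^2=\frac{|3\beta-\theta|^2}{1-3\beta}+2\beta+\frac{|\theta-\beta|^2}\beta\le7\beta\le\frac1{16}.$$
Fix $\psi\in\mathcal M_s$ and consider the polynomial $F(\theta)=\int\psi\,d\mu_\theta^{\otimes k}$. By Lemma 3 and Cauchy–Schwarz, $|F(\theta)|\le e^{280s\beta}\le e^t$ on the disc $|\theta|\le\beta$. By Cauchy's estimates, on $[0,\beta/8]$ the polynomial $F$ differs from its Taylor polynomial of degree $t$ by at most
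$$e^t\sum_{j>t}8^{-j}\le e^{-t}/7.$$
Properties 1 and 2 of Lemma 2 now give $|\int\psi\,d(P'-P)|=|\int F\,d\nu|\le e^{-t}$.

*Ambiguity.* Let $M=(M_0+M_1)/2$ and $\chi=(M_1-M_0)/4$. Let $q$ be the maximum of the $2k$ functions $(\pm z_i-M)/\chi$. Then $q\le-2$ if $b=\mathbf 0$, and $q\ge2$ otherwise. Lemma 1 and property 3 of Lemma 2 give the tuple, because $t^2/(k\theta_0)=2240\,t(s+t)/k$.

*Flatness.* We have $1/\beta\le280C$. Chebyshev's inequality gives $M_2\le\beta^{-1/2}$. Since the Gaussian density is below $1/2$, we also have $\chi\ge\beta/4$. So the feature norms and the weight norms of $h_\pm$ are at most $C^{O(1)}$.

Condition on $b$ and $(u,v)$. The $z_i$ are then independent, with densities at most $1/\beta$. Hence the difference between a score $(\pm z_i-M)/\chi$ and any other score has density at most $\chi/\beta\le C^{O(1)}$. The remaining scores are $1$, $-1$ and at most one copy of $-2$. On either domain, for every $a>0$, some two scores therefore lie within $a$ of each other with probability at most $C^{O(1)}a$.

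Add independent $N(0,\tau^2)$ noise to all weights and biases. The scores at $x$ change by $\tau\sqrt{1+|x|^2}$ times a standard Gaussian vector independent of $x$. So the prediction changes with probability at most $C^{O(1)}\tau$. The KL-divergence from $N(0,\tau^2I)$ is the squared parameter norm divided by $2\tau^2$. Take $\tau=\rho/C^{O(1)}$ and enlarge $K_0$ if needed. ∎

### A.4 Theorem 5

Here we move from bits to $\mathbb R^k$ by giving the coordinates widely separated random scales.

**Lemma 4.** *Suppose $\Pi,\Pi'$ on $\{0,1\}^k$ have the same marginal on every set of at most $s$ coordinates. For every $\varepsilon>0$ there are laws $\mu_0$ on $(-\infty,-1]$ and $\mu_1$ on $[1,\infty)$ with $\mathbf d_{\mathcal M_s}(\Pi[\mu_0,\mu_1],\Pi'[\mu_0,\mu_1])\le\varepsilon$.*

*Proof.* Let $Z_i=e^{V_i}Y_i$ with $Y_i=(2b_i-1)U_i$. Here $V_i$ is uniform on $[0,R]$ and $U_i$ is uniform on $[1,2]$, all independent of each other and of $b$. Fix a nonzero $A$. After deleting dependent rows, it has full row rank $r\le s$. Write $AZ=BY$ with $B=A\operatorname{diag}(e^{V_i})$.

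For a set $I$ of $r$ columns with $\det A_I\ne0$,
$$\ln|\det B_I|=\ln|\det A_I|+\sum_{i\in I}V_i.$$
For two distinct such sets, the difference of these quantities has density at most $1/R$. Fix $\Lambda>0$. Outside an event of probability at most $2\cdot4^k\Lambda/R$, any two nonzero maximal minors of $B$ differ in modulus by a factor of at least $e^\Lambda$.

Fix $V$ outside this event, and let $I$ index the minor of largest modulus. Then
$$B_I^{-1}AZ=Y_I+\sum_{j\notin I}Y_j\,B_I^{-1}B_j.$$
By Cramer's rule, each coordinate of the sum is at most $2ke^{-\Lambda}$ in modulus. Given $b$ and $(U_j)_{j\notin I}$, the vector $Y_I$ is uniform on a unit cube. Adding the sum therefore changes its law by at most $2k^2e^{-\Lambda}$ in total variation.

The law of $Y_I$ is the same under $\Pi$ and $\Pi'$. Hence the two laws of $AZ$ are within $4k^2e^{-\Lambda}+2\cdot4^k\Lambda/R$, uniformly in $A$. Choose $\Lambda$ large, and then $R$. ∎

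*Proof of Theorem 5.* Let $k=C-2$, so that $k\ge C/2$ and $s\le k-1$.

If $k\ge16s$, use Lemma 2 with $t=s$ and $\theta_0=1$. Under $\mathrm{Ber}(\theta)^{\otimes k}$, the probability of a pattern on at most $s$ coordinates is a polynomial in $\theta$ of degree at most $s$. So these marginals of $\Pi$ and $\Pi'$ agree.

If $k<16s$, let $\Pi'$ and $\Pi$ be uniform on the strings of even and odd weight. Their marginals on fewer than $k$ coordinates agree, and $\Pi'(\mathbf 0)=2^{1-k}\ge e^{-256s^2/k}$.

In both cases $\Pi(\mathbf 0)=0$ and $\Pi'(\mathbf 0)\ge\frac1{64}e^{-512s^2/C}$. Apply Lemma 4, and then Lemma 1 with $q_i(z)=2z_i$. ∎

### A.5 Theorem 2

*Proof.* For the upper bound, let $h$ have zero source risk and let $h^*$ have zero risk on both domains. They agree almost surely on the source. Since $\mathcal N_s\subseteq\mathcal D$, Thm. 3 gives
$$\mathbf R_{\mathbb T}(h)=\mathbb T_X(h\ne h^*)\le\Omega_s(\varepsilon).$$
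From $\varepsilon\le s^{-3}$ we get $s^2\varepsilon\le\varepsilon^{1/3}$, and so $s^2\varepsilon+e^{-s/4}\le2\alpha^{1/4}$. Thus $\Omega_s(\varepsilon)\le64\alpha^{s/(256C)}$.

For the lower bound, note that $\mathcal D\subseteq\mathcal M_s$. So any $\eta$-ambiguous tuple with $\mathbf d_{\mathcal M_s}\le\varepsilon$ gives $\mathcal E_{\mathcal D}(\varepsilon)\ge\eta/2$. There are three cases.

1. If $\varepsilon\le e^{-s}$, Thm. 5 gives $\mathcal E_{\mathcal D}(\varepsilon)\ge\frac1{256}\alpha^{512s/C}$.
2. If $\varepsilon>e^{-s}$ and $2s\le c_0C$, apply Thm. 4 with $t=\max\{1,\lceil\ln(1/\varepsilon)\rceil\}\le s$. As $t\le1+\ln(1/\varepsilon)$, it gives $\mathcal E_{\mathcal D}(\varepsilon)\ge\frac1{256}e^{-K_0c_0}\alpha^{2K_0s/C}$.
3. If $\varepsilon>e^{-s}$ and $2s>c_0C$, apply Lemma 1 with $k=1$, $q(z)=z$, $P=\delta_2$ and $P'=(1-\varepsilon)\delta_2+\varepsilon\delta_{-2}$. It gives $\mathcal E_{\mathcal D}(\varepsilon)\ge\varepsilon/4\ge\frac14\alpha^{2s/(c_0C)}$. ∎

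### A.6 Theorem 6

*Proof.* Let $r=\lceil(C-1)/s\rceil$, and fix $h^*\in\mathcal H$ with scores $f_\ell$. For each $y$, split the other labels into $r$ blocks of size at most $s$. For a block $J$, let $E_{y,J}$ be the event that $h(x)=y$ and some $\ell\in J$ beats $y$ under $h^*$, in the sense of A.1.

Let $e_y=1[h(x)=y]$ be the corresponding appended coordinate. As $a\to\infty$, the discriminator
$$1\Big[\sum_{\ell\in J}\Big(f_\ell(x)-f_y(x)+\tfrac1a1[\ell<y]-a(1-e_y)\Big)_+>0\Big]\in\mathcal N_s$$
converges pointwise to the indicator of $E_{y,J}$. Therefore $\mathbb T_X(E_{y,J})\le\mathbb S_X(E_{y,J})+\varepsilon_h$.

These $Cr$ events have union $\{h\ne h^*\}$, and each point lies in at most $r$ of them. Summing gives
$$\mathbb T_X(h\ne h^*)\le r\,\mathbb S_X(h\ne h^*)+Cr\varepsilon_h.$$
By the triangle inequality for 01-loss,
$$\mathbf R_{\mathbb T}(h)\le\mathbf R_{\mathbb T}(h^*)+r\big(\mathbf R_{\mathbb S}(h)+\mathbf R_{\mathbb S}(h^*)+C\varepsilon_h\big).$$
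Use $r\ge1$ and take the infimum over $h^*$. ∎
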